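# Optimal Representations of Long Asymptotically MDS Variable Nodes in Doubly-Generalized LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the component codes of a doubly-generalized LDPC (D-GLDPC) ensemble are prescribed, and only the generator matrix shared by the variable nodes is optimized. The nodes perform MAP decoding, the check codes are fixed, and the variable node length tends to infinity. The variable codes are asymptotically MDS codes, or repetitions of them. This class contains random codes of any rate and all codes of rate tending to 1. On the binary erasure channel, the attainable EXIT curves are characterized exactly, and the limit of the best threshold is obtained as an explicit integral. For instance, invertible linear maps on blocks of code bits raise the threshold of the (3,6) LDPC ensemble from 0.4294 to a supremum of about 0.4575. Furthermore, it is proved that, if the variable codes have rate tending to 1 and minimum distance at least 2, a channel-dependent choice of generator matrix achieves capacity on every binary memoryless symmetric channel.

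## I. Introduction

In a D-GLDPC code [1], each check node of a bipartite graph constrains the bits on its edges to lie in a linear code. Each variable node takes a block $u$ of transmitted bits and places a codeword $x=u\mathbf G$ of another linear code on its edges. Repetition variable nodes give generalized LDPC (GLDPC) codes [2]. If, in addition, the checks are single parity-check (SPC) codes, one obtains LDPC codes.

Paolini, Fossorier and Chiani [3], [4] derived the stability condition of these ensembles on the binary erasure channel (BEC). They stressed that both this condition and the variable node EXIT function depend on the *representation* $\mathbf G$. The effect can be large. For length-7 SPC variable nodes and (7,4) Hamming check nodes, three representations compared in [5] have thresholds 0.332, 0.415 and 0.450, and an optimized mixture reaches 0.481. This raises two questions. Which EXIT curves can be obtained from one code by changing its representation? What is the best threshold over all representations?

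In this paper, both questions are answered for long variable codes that are asymptotically MDS (Definition 1), and for their repetitions. Three results are obtained.

The first (Theorem 1) concerns codes of limiting rate $r$ on a BEC with erasure probability $q$. Let $h(y)$ be the extrinsic erasure probability when the a priori erasure probability is $y$. The area theorem [6] requires $\int_0^1h=qr$. It is shown that, besides monotonicity, there is exactly one further constraint: once $h$ has left zero, it must satisfy $y\,h(y)\ge 1-r$.

The second (Theorem 2) is that, when all variable nodes use the same representation, the best threshold tends to

$$
q_{\rm opt}=\frac1r\int_{y_0}^1 g(y)\,dy,\qquad y_0\,g(y_0)=1-r. \tag{1}
$$

The function $g$, defined in (4), depends only on the check nodes and on the number of repetitions.

The third (Theorem 3) concerns variable codes of rate tending to 1 and minimum distance at least 2, such as SPC or Hamming codes. With fixed check nodes, the representation alone then achieves capacity on any given binary memoryless symmetric (BMS) channel.

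For $r=1$, the upper bound in (1) follows directly from [6]. What is new is that this bound can be attained, together with both directions for $r<1$. Fitting the curve of a rate-one encoder to an outer code is an established numerical design method, through doping [7] or mixtures of unity-rate codes [8]. Theorem 1 identifies the curves that block encoders can approach on the BEC.

LDPC codes achieve capacity on BMS channels with spatial coupling [9] and, by a recent result of Mergen discussed in [10], without it. Uncoupled LDPC ensembles with regular checks cannot do so on any non-erasure channel [10]. In Theorem 3 the graph may be regular and the check degree stays fixed, at the price of MAP decoding of long variable nodes.

The construction adds an encoded syndrome to the systematic bits. Superimposing extra bits on a codeword is the free-ride coding of Cai, Zhao and Ma [11], which has also been used to carry parity bits [12]. Here the superposition is made into an invertible change of basis, and it is removed in stages matched to the decoding trajectory.

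## II. Definitions and Notation

All codes are binary and linear, $|x|$ is the Hamming weight, and $t^+=\max(t,0)$. The graph has uniformly random connections, and every node performs MAP decoding. Decoding is said to succeed when density evolution converges to perfect messages. The number of nodes therefore tends to infinity before their length does.

The check node decoder (CND) is fixed throughout. It has finitely many types, and a fraction $\rho_i$ of the edges is attached to $(n_i,k_i)$ codes of type $i$. Every check code has $d_{\min}\ge2$ and no identically zero coordinate. Let $c(e)=1-I_{E,C}(e)$ be the output erasure probability of the CND for input erasure probability $e$. It is an increasing bijection of $[0,1]$, and by [6]

$$
\int_0^1c=R_C:=\sum_i\rho_i\,k_i/n_i .
$$

Let $\mathcal B$ be an $(n,k)$ code and let $d\ge1$. Every variable node uses the code $\{(x,\dots,x):x\in\mathcal B\}$ of length $dn$. If $d=1$, it is assumed that $d_{\min}(\mathcal B)\ge2$. The representations of the node are exactly the matrices $[\mathbf G|\cdots|\mathbf G]$, where $\mathbf G$ generates $\mathcal B$. The design rate is $R=1-d(1-R_C)n/k$ for every $\mathbf G$.

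Suppose that the bits of $u$ are erased with probability $q$, and those of $x=u\mathbf G$ with probability $y$, all independently. Let $h_{\mathbf G}(y,q)$ be the probability, averaged over $j$, that $x_j$ is not determined by the observations other than its own. It is nondecreasing in $y$ and $q$.

Let $\mathcal K\subseteq\mathcal B$ be the space of codewords $u\mathbf G$ such that both $u$ and $u\mathbf G$ vanish in all unerased positions. A coordinate is undetermined exactly when it belongs to the support of $\mathcal K$. Hence

$$
\mathbb E\,|{\rm supp}\,\mathcal K|=n\,y\,h_{\mathbf G}(y,q). \tag{2}
$$

Erasing $x_j$ increases $\dim\mathcal K$ by one exactly when the other observations do not determine $x_j$. Differentiating in $y$ gives the area theorem of [6] in the form

$$
\mathbb E\dim\mathcal K=n\int_0^y h_{\mathbf G}(t,q)\,dt,\qquad \int_0^1h_{\mathbf G}(t,q)\,dt=\frac{qk}{n}. \tag{3}
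$$

Density evolution on the BEC is the recursion $p\mapsto c\big(p^{d-1}h_{\mathbf G}(p^d,q)\big)$, started at $p=1$. For $0<y\le1$ define

$$
\gamma(y)=\frac{c^{-1}(y^{1/d})}{y^{(d-1)/d}},\qquad g(y)=\min_{y\le t\le1}\gamma(t). \tag{4}
$$

The recursion tends to zero if and only if $h_{\mathbf G}(\cdot,q)<\gamma$ on $(0,1]$. Since $h_{\mathbf G}$ is nondecreasing, this is equivalent to

$$
h_{\mathbf G}(y,q)<g(y)\qquad\text{for all }0<y\le1 . \tag{5}
$$

The threshold $q^*(\mathbf G)$ is the supremum of the values of $q$ satisfying (5).

The function $g$ is continuous, positive and nondecreasing on $(0,1]$, and $g(1)=1$. It is extended to $0$ by continuity. For $0<r\le1$, the equation in (1) thus has a unique solution $y_0\in[1-r,1)$, and $0<q_{\rm opt}\le1$. If $d=1$, then $g=c^{-1}$.

For a BMS channel $V$, the capacity is $C(V)=1-H(V)$, and $Z(V)$ is the Bhattacharyya parameter. The relation $V'\succeq V$ means that $V$ is a degraded version of $V'$. Convex combinations of channels are mixtures whose index is known to the receiver. The variable and check combinations of two channels are written $\circledast$ and $\boxplus$. They satisfy [13, Ch. 4]

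$$
H(V\circledast V')+H(V\boxplus V')=H(V)+H(V'). \tag{6}
$$

The following form of the coding theorem will be used.

**Fact 1.** *Let $V$ be a BMS channel and $0<\kappa<C(V)$. There are $(N,\lceil\kappa N\rceil)$ codes with minimum distance $\Omega(N)$ whose maximum-likelihood block error probability on $V$ tends to zero. This remains true, uniformly, when any one observation is discarded.*

Indeed, a random linear code has exponentially small average error probability after any one puncturing [14, Sec. 6.2]. It also has linear distance with probability tending to 1. It suffices to sum over the $N$ puncturings and apply Markov's inequality. With random tie-breaking, the error probability is the same for every transmitted word and every coset of the code.

## III. Independent Sets and Masked Representations

For $E\subseteq\{1,\dots,n\}$, let $\Delta(E)$ be the rank lost by $\mathbf G$ when the columns in $E$ are removed. It equals the dimension of the subcode supported on $E$. The sets with $\Delta(E)>0$ are the *independent sets* of [3], where those of size 2 govern stability. The best threshold depends instead on the sets with large rank loss.

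**Definition 1.** Let $\sigma(\mathcal B)$ be the least $s$ such that

$$
\Delta(E)\le s+(|E|-n+k)^+\qquad\text{for all }E. \tag{7}
$$

A sequence of $(n,k)$ codes $\mathcal B_n$, with $n\to\infty$, is *asymptotically MDS of rate* $r\in(0,1]$ if $k/n\to r$ and $\sigma(\mathcal B_n)=o(n)$.

**Lemma 1.** *Every sequence with $k/n\to1$ is asymptotically MDS. A sequence of uniformly random $(n,k)$ codes with $k/n\to r>0$ is asymptotically MDS with probability 1.*

*Proof:* The inequality $\Delta(E)\le|E|$ gives $\sigma\le n-k$, which proves the first claim.

For the second, let $\mathbf H$ be an $(n-k)\times n$ parity-check matrix. Then

$$
\sigma=\max_E\big[\min(|E|,n-k)-{\rm rank}\,\mathbf H_E\big].
$$

Consider a uniformly random $a\times b$ matrix with $a\le b$. There are at most $4\cdot2^{s(a-s)}$ subspaces of dimension $s$ in $\mathbb F_2^a$, and each lies in the left kernel with probability $2^{-sb}$. A rank deficiency of at least $s$ thus has probability at most $4\cdot2^{-s^2}$.

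Take $s=\lceil2\sqrt n\,\rceil$, sum over the $2^n$ sets $E$, and condition on $\mathbf H$ having full rank, an event of probability above $1/4$. This gives $\Pr(\sigma\ge s)\le16\cdot2^{-3n}$, which is summable. ∎

Fix an information set $J$ of $\mathcal B$, and index the bits of $u$ by $J$. The *mask* of a pair $(u,x=u\mathbf G)$ is $z=u+x_J$. The systematic representation is the one whose mask is always zero.

**Lemma 2.** *Let $\mathcal S$ be a subcode of $\mathcal B$, and let $\mathcal M\subseteq\mathbb F_2^J$ be a code with*

$$
\dim\mathcal M\ge\max(k-\dim\mathcal S,\,2).
$$

*There is a representation of $\mathcal B$ for which the mask always lies in $\mathcal M$ and determines the coset $x+\mathcal S$. Moreover, for $u\ne0$,*

$$
|u|+|x|\ge\min\big(d_{\min}(\mathcal S),d_{\min}(\mathcal M)\big).
$$

*Proof:* Let $t=\dim\mathcal M$. Every binary $t\times t$ matrix with $t\ge2$ is a sum of two invertible matrices [15]. To see this, reduce it by row and column operations to a diagonal matrix $\mathbf D$. If $\mathbf D\ne\mathbf I$ and $\mathbf P$ is the matrix of a $t$-cycle, then $\det(\mathbf D+\mathbf P)=\det\mathbf D+1=1$. If $\mathbf D=\mathbf I$, take for $\mathbf P$ the multiplication by an element of $\mathbb F_{2^t}\setminus\{0,1\}$.

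Identify $\mathcal B$ with $\mathbb F_2^J$ through $v=x_J$. Choose a linear map $S:\mathbb F_2^J\to\mathbb F_2^t$ with kernel $\mathcal S$, and an isomorphism $M:\mathbb F_2^t\to\mathcal M$. Write $SM=P+Q$ with $P$ and $Q$ invertible, and set

$$
u=v+MP^{-1}Sv .
$$

Suppose that $u=0$, and put $w=P^{-1}Sv$. Then $v=Mw$, so $Pw=SMw=Pw+Qw$. Hence $w=0$ and $v=0$. The map $x\mapsto u$ is therefore a linear bijection, and its inverse is a representation of $\mathcal B$.

Its mask $z=MP^{-1}Sv$ lies in $\mathcal M$, is linear in $x$, and vanishes exactly on $\mathcal S$. Finally, if $z\ne0$, then $|u|+|x|\ge|z|\ge d_{\min}(\mathcal M)$. If $z=0$ and $u\neq0$, then $x$ is a nonzero word of $\mathcal S$. ∎

**Definition 2.** Representations $\mathbf G_n$ are *spreading* if, for some $\delta>0$ and all large $n$, $|u|+|u\mathbf G_n|\ge\delta n$ for every $u\ne0$.

The next lemma controls the last iterations of decoding, in a neighborhood of zero that does not shrink with $n$.

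**Lemma 3.** *Let the a priori messages have Bhattacharyya parameter $b$.*

*a) The output of the CND has parameter at most $\Gamma b$, where $\Gamma=\max_i2^{k_i}$. In particular, $c(e)\le\Gamma e$.*

*b) Let $d=1$ and $d_{\min}(\mathcal B_n)\ge2$, let $\mathbf G_n$ be spreading, and let the transmission channel have parameter at most $\beta\in(0,1)$. There are $b_0,\nu\in(0,1)$ such that, for all large $n$ and all $b\le b_0$, the variable node output has parameter at most $b_0^{-2}\nu^n\,b$.*

*Proof:* Write the laws of the observations given $x_j=0$ and given $x_j=1$ as averages over codewords. By subadditivity of the square root, the parameter of output $j$ is at most

$$
\sum_{x=u\mathbf G:\;x_j=1}b^{|x|-1}\beta^{|u|}.
$$

For a check node the factor $\beta^{|u|}$ is absent. Since $|x|\ge2$, part a) follows.

For part b), use $|x|\ge2$ and $|u|\ge\delta n-|x|$. The sum is then at most

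$$
b\sum_{x\in\mathbb F_2^n}b_0^{|x|-2}\beta^{\delta n-|x|}=b\,b_0^{-2}\big[\beta^\delta(1+b_0/\beta)\big]^n .
$$

Choose $b_0$ so small that $\nu=\beta^\delta(1+b_0/\beta)<1$. ∎

## IV. Attainable EXIT Functions on the BEC

Throughout this section, $\mathcal B_n$ is asymptotically MDS of rate $r$, and $0<q<1$.

**Definition 3.** Let $f:[0,1]\to[0,1]$ be nondecreasing with positive integral, and let $y_f=\inf\{y:f(y)>0\}$. The function $f$ is *admissible* if $yf(y)\ge1-r$ for all $y>y_f$.

**Lemma 4.** *If $f$ is admissible and $\int_0^1f>qr$, there are spreading representations $\mathbf G_n$ of $\mathcal B_n$ such that*

$$
\limsup_{n\to\infty} h_{\mathbf G_n}(y,q)\le f(y)\qquad\text{for all }0<y\le1 .
$$

*Proof:* The representation will allow the node to recover its mask block by block as $y$ decreases. The syndromes carried by the mask will then recover $x$ block by block.

*Step 1: the mask can carry the syndromes.* Define

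$$
\eta(e)=\inf\big(\{y:f(y)>e\}\cup\{1\}\big).
$$

This function is nondecreasing, and $\int_0^1\eta=1-\int_0^1f$. Moreover,

$$
f(y)\le e\ \Longrightarrow\ y\le\eta(e). \tag{8}
$$

Put $\bar e=(1-r)/y_f$ if $r<1$, and $\bar e=0$ if $r=1$. Admissibility gives $1-r\le y_f<1$, and $f(y)\ge\bar e$ for $y>y_f$. Therefore $\eta=y_f$ on $[0,\bar e)$. Let

$$
e_1=1-r+qr,\qquad e_0=\min(e_1,\bar e).
$$

We claim that

$$
\int_{e_1}^1(1-\eta)-\int_{e_0}^{e_1}\eta>0. \tag{9}
$$

If $e_0=\bar e$, then $\int_0^{e_0}\eta=1-r$, and the left side of (9) equals

$$
(1-e_1)-\Big(1-\int_0^1f\Big)+(1-r)=\int_0^1f-qr>0 .
$$

Otherwise $e_0=e_1<\bar e$. The second integral then vanishes, while the first is positive because $\eta=y_f<1$ on $[e_1,\bar e)$. This proves (9).

Choose levels $1=a_0>a_1>\dots>a_{L'}=e_0$ with $a_L=e_1$ for some $L\le L'$. Write $w_i=a_{i-1}-a_i$ and $\eta_i=\eta(a_{i-1})$. By (9), for sufficiently close levels and then sufficiently small $\varepsilon\in(0,1)$,

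$$
\sum_{i\le L}w_i(1-\eta_i)-\sum_{i>L}w_i\eta_i>(L'+1)\varepsilon. \tag{10}
$$

None of these choices depends on $n$.

*Step 2: construction.* Partition $J$ into sets $A_1,\dots,A_L$ with $(1-q)|A_i|=w_in+o(n)$. This is possible because $1-e_1=r(1-q)$. By Fact 1 there is a code $\mathcal M_i$ on $A_i$, of linear distance and dimension at least $(w_i(1-\eta_i)-\varepsilon)n$, which is reliable on the BEC of capacity $(1-q)(1-\eta_i)$. If $\eta_i=1$, take the zero code. Let $\mathcal M=\bigoplus_i\mathcal M_i$.

Give weight $q$ to each coordinate in $J$, and weight 1 to each other coordinate. The total weight is $e_1n+o(n)$. Partition the coordinates into sets $B_i$, $L<i\le L'$, of weight $w_in+o(n)$, and a remaining set $B_0$ of weight $e_0n+o(n)$.

Let $E$ be the set of $j$ such that $x_j$ is erased and, if $j\in J$, $u_j$ is erased too. Each coordinate belongs to $E$ independently, with probability $y$ times its weight.

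A uniformly random matrix with $t$ rows is injective on a given space of dimension $s$, except with probability at most $2^{s-t}$. This fact and Markov's inequality allow the following matrices to be fixed.

- For $i>L$, a matrix $\mathbf H_i$ with $\lceil(w_i\eta_i+\varepsilon)n\rceil$ rows and columns indexed by $B_i$. At $y=\eta_i$, its columns in $E\cap B_i$ are linearly independent with probability $1-o(1)$.
- A matrix $\mathbf H_0$ with $\lceil\varepsilon n\rceil$ rows and $n$ columns, whose kernel has linear distance. At $y=y_f$, it is injective with probability $1-o(1)$ on the subcode of $\mathcal B_n$ supported on $E\cap B_0$.

For the second item, note that at $y=y_f$, with probability $1-o(1)$,

$$
|E\cap B_0|\le y_fe_0n+o(n)\le(1-r)n+o(n).
$$

By (7), the subcode in question then has dimension $o(n)$. The kernel of a random $\mathbf H_0$ has linear distance with probability $1-o(1)$. All these erasure-correcting properties persist when $y$ is decreased.

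Let $\mathcal S$ consist of the $x\in\mathcal B_n$ with $\mathbf H_0x=0$ and $\mathbf H_ix_{B_i}=0$ for all $i>L$. By (10), Lemma 2 applies to $(\mathcal S,\mathcal M)$ for large $n$. Both codes have linear distance, so the resulting representations are spreading.

*Step 3: decoding.* Consider the following stages. If its predecessors have succeeded and $y\le\eta_i$, stage $i$ succeeds except on an event of probability $o(1)$.

At stage $i\le L$, each bit $z_j=u_j+x_j$ is observed independently with probability $(1-q)(1-y)$. The node decodes $z_{A_i}\in\mathcal M_i$, and then knows $x_j$ for all $j\in A_i\setminus E$. After stage $L$ it knows $z$, and hence all the syndromes. At stage $i>L$, it uses $\mathbf H_ix_{B_i}$ to recover $x_{B_i}$.

Before stage 1, the expected number of unknown coordinates is $yn$. Stage $i$ removes $yw_in+o(n)$ of them in expectation. Thus, by (2), if $y\le\eta_j$ for all $1\le j\le i$, then

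$$
h_{\mathbf G_n}(y,q)\le a_i+o(1). \tag{11}
$$

If $f(y)\ge e_0$, let $i$ be the least index with $a_i\le f(y)$. By (8), the bound (11) applies to this $i$, and the claim follows.

If $f(y)<e_0$, then (8) shows that all stages succeed with probability $1-o(1)$. Only $E\cap B_0$ remains unknown. Also $y\le y_f$, so $\mathbf H_0x$ and the constraint $x\in\mathcal B_n$ determine $x$ with probability $1-o(1)$. Hence $h_{\mathbf G_n}(y,q)\to0$. ∎

**Theorem 1.** *Let $\mathcal B_n$ be asymptotically MDS of rate $r$, let $0<q<1$, and let $h:[0,1]\to[0,1]$ be nondecreasing. There are representations $\mathbf G_n$ of $\mathcal B_n$ with $h_{\mathbf G_n}(\cdot,q)\to h$ in $L^1$ if and only if $\int_0^1h=qr$ and $h$ is admissible.*

*Proof:* [Necessity] The area condition follows from (3). Fix a continuity point $y\in(y_h,1)$ of $h$. Since all the functions are monotone, $h_{\mathbf G_n}(y,q)\to h(y)$. By (3),

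$$
\frac1n\,\mathbb E\dim\mathcal K\to\int_0^yh>0 .
$$

Each of the $n+k$ independent erasure indicators changes $\dim\mathcal K$ by at most one. Its variance is therefore $O(n)$, by the Efron–Stein inequality. It follows that $\dim\mathcal K>\sigma(\mathcal B_n)$ with probability $1-o(1)$.

On this event, (7) applied to $E={\rm supp}\,\mathcal K$ gives $|{\rm supp}\,\mathcal K|>n-k$. Then (2) gives $yh(y)\ge1-r$. Monotonicity extends the inequality to every $y>y_h$.

[Sufficiency] For small $\varepsilon>0$, there is an admissible $f\ge h$ with $qr<\int f\le qr+\varepsilon$. If $h=1$ on $(y_h,1]$, then $y_h=1-qr>1-r$, and $f$ can be the indicator of $(y_h-\varepsilon,1]$. Otherwise take $f=\min(1,(1+\varepsilon)h)$.

For the representations of Lemma 4, dominated convergence and (3) give

$$
\int|h_{\mathbf G_n}-f|=\int f-\frac{qk}{n}+2\int(h_{\mathbf G_n}-f)^+\le\varepsilon+o(1).
$$

Thus $\int|h_{\mathbf G_n}-h|\le2\varepsilon+o(1)$. Letting $\varepsilon\to0$ sufficiently slowly with $n$ completes the proof. ∎

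For $r=1$, admissibility is automatic. In particular, long SPC codes approximate every nondecreasing curve with values in $[0,1]$ and area $q$.

## V. Optimal Threshold on the BEC

**Theorem 2.** *Fix $d\ge1$ and a CND as in Section II. Let $\mathcal B_n$ be asymptotically MDS of rate $r$, with $d_{\min}(\mathcal B_n)\ge2$ if $d=1$. If all variable nodes use the same representation, then*

$$
\lim_{n\to\infty}\ \max_{\mathbf G\text{ generating }\mathcal B_n}q^*(\mathbf G)=q_{\rm opt},
$$

*where $q_{\rm opt}$ is given by (1).*

*Proof:* [Upper bound] Suppose that $0<q<q^*(\mathbf G_n)$ for infinitely many $n$. By (5) and Helly's selection theorem, a subsequence of the functions $h_{\mathbf G_n}(\cdot,q)$ converges pointwise and in $L^1$ to a nondecreasing $h\le g$.

By Theorem 1, $h$ is admissible and has area $qr$. Every $y>y_h$ then satisfies $yg(y)\ge1-r$, so $y_h\ge y_0$. Therefore $qr\le\int_{y_0}^1g$.

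[Lower bound] Let $0<q<q_{\rm opt}$. Choose $\theta\in(y_0,1)$ with $\int_{y_0}^\theta g>qr$, and put

$$
f(y)=\begin{cases}\theta\,g(\theta y),&\theta y>y_0,\\ 0,&\text{otherwise.}\end{cases}
$$

This function is admissible, has area $\int_{y_0}^\theta g$, and satisfies $f\le\theta g$. Let $\mathbf G_n$ be the representations given by Lemma 4.

If $d\ge2$, put $t_0=0$. In this case Lemma 3a) gives $g\ge1/\Gamma$. If $d=1$, let $t_0$ be the constant $b_0$ of Lemma 3b) for $\beta=q$. Then, for large $n$ and all $0<y\le t_0$,

$$
h_{\mathbf G_n}(y,q)\le b_0^{-2}\nu^ny<y/\Gamma\le g(y).
$$

In both cases $g$ is continuous and positive on $[t_0,1]$. There is thus a partition $t_0<t_1<\dots<t_m=1$ with $\theta g(t_i)<g(t_{i-1})$ for all $i$. For large $n$, every $y\in[t_{i-1},t_i]$ satisfies

$$
h_{\mathbf G_n}(y,q)\le h_{\mathbf G_n}(t_i,q)<g(t_{i-1})\le g(y).
$$

Hence (5) holds, and $q^*(\mathbf G_n)\ge q$. ∎

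Three cases are of particular interest.

*Variable codes of rate tending to 1.* For $d=1$ and $r=1$, (1) gives $q_{\rm opt}=1-R_C$, which is the Shannon limit for the limiting design rate. The variable node side of the stability condition in [3] is $\partial_yh_{\mathbf G}(0,q)$. By Lemma 3b), it is exponentially small for the representations constructed above. Capacity is thus approached without the derivative matching of [3].

*Random variable codes.* For $d=1$ and $r<1$, the Shannon limit is $(1-R_C)/r$. The best representation falls short of it by exactly $r^{-1}\int_0^{y_0}c^{-1}>0$ in the limit.

*Re-encoded GLDPC codes.* Let $d\ge2$ and $\mathcal B_n=\mathbb F_2^n$. The choice $\mathbf G=\mathbf I$ gives the ordinary GLDPC ensemble of variable degree $d$. A general $\mathbf G$ applies an invertible linear map to each block of $n$ code bits before transmission.

The iterative-decoding EXIT curve of the ordinary ensemble is $\psi(q)=p_\infty^d$, where $p_\infty$ is the limit of density evolution. By (4), a number $y\in(0,1]$ exceeds $\psi(q)$ exactly when $g(y)>q$. Therefore

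$$
q_{\rm opt}=1-\int_0^1\psi(q)\,dq. \tag{12}
$$

By (3) and (5), this is also an upper bound for each finite $n$, even for mixtures of representations.

The Shannon limit equals $\int_0^1\gamma=d(1-R_C)$, so it coincides with (12) exactly when $\gamma$ is nondecreasing. Now $\gamma(c(e)^d)=e/c(e)^{d-1}$, which is unbounded near $e=0$ if $d\ge3$. Capacity can therefore be approached if and only if $d=2$ and $c(e)/e$ is nonincreasing. The latter condition holds for SPC checks.

For the (3,6) LDPC ensemble, $c(e)=1-(1-e)^5$. Numerically, $e/c(e)^2$ has a single minimum, of value $0.4294$, at $e^*\approx0.2606$. With $p^*=c(e^*)$,

$$
q_{\rm opt}=e^*p^*+3\int_{p^*}^1c^{-1}(p)\,dp\approx0.4575 .
$$

## VI. Capacity-Achieving Representations on BMS Channels

Let $T(V)$ be the extrinsic channel of the CND, averaged over edges, when its input messages are outputs of $V$. The map $T$ preserves $\succeq$.

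Messages will follow the designed trajectory only up to small errors, so an approximate form of degradation is needed. For a BMS channel $V$ with uniform input $X$ and output $Y$, define

$$
D=|\Pr(X=0\mid Y)-\Pr(X=1\mid Y)|,\qquad F_V(t)=\mathbb E(D-t)^+ .
$$

It is known that $V'\succeq V$ if and only if $F_{V'}\ge F_V$ on $[0,1]$ [13, Ch. 4]. The function $F_V$ is linear under mixtures.

Write $V_n\gtrsim V$ if $F_{V_n}\ge F_V-o(1)$ uniformly on $[0,1]$. For $0<\varepsilon<1/2$, let $V^\varepsilon$ denote $V$ preceded by a binary symmetric channel with crossover probability $\varepsilon$.

**Lemma 5.** *a) Suppose that a randomized function of the output of $V'$ can be coupled with an output of $V$, for the same input, so that they agree with probability at least $1-\varepsilon$. Then $F_{V'}\ge F_V-2\varepsilon$.*

*b) If $V_n\gtrsim V$, then for each $\varepsilon$ one has $V_n\succeq V^\varepsilon$ for all large $n$.*

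*c) If $V_n\gtrsim V$, then $T(V_n)\gtrsim T(V)$.*

*Proof:* a) The value $F_V(t)$ is the maximum of $\mathbb E[a(-1)^X-t|a|]$ over decisions $a\in\{-1,0,1\}$ based on the output. This payoff ranges over an interval of length 2. Apply the optimal rule for $V$ to the simulated output.

b) The claim is trivial if $D=0$ almost surely. Otherwise let $s>0$ be the essential supremum of $D$. Passing to $V^\varepsilon$ multiplies $D$ by $1-2\varepsilon$, so $F_{V^\varepsilon}(t)=0$ for $t\ge(1-2\varepsilon)s$. On $[0,(1-2\varepsilon)s]$, the difference $F_V-F_{V^\varepsilon}$ is continuous and positive, and hence bounded away from zero. Thus $F_{V_n}\ge F_{V^\varepsilon}$ for large $n$.

c) By b), $T(V_n)\succeq T(V^\varepsilon)$ for large $n$. By a), $F_{T(V^\varepsilon)}\ge F_{T(V)}-2\varepsilon\max_in_i$. The number $\varepsilon$ is arbitrary. ∎

Let $W$ be the transmission channel. Let $U_0$ be the useless channel, $U_1=W$, and $U_2$ the perfect channel. Define $U_s$ for the other $s\in[0,2]$ by linear interpolation, and put $Y_s=T(U_s)$. Both families improve with $s$ in the order $\succeq$.

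**Lemma 6.**

$$
\int_0^1C(W\boxplus Y_s)\,ds-\int_1^2H(W\circledast Y_s)\,ds=C(W)-R_C .
$$

*Proof:* Let $H_i(V)$ be the conditional entropy of a uniform codeword of check type $i$ observed through $V$. Put $\Psi(V)=\sum_i\rho_iH_i(V)/n_i$. Then $\Psi(U_0)=R_C$ and $\Psi(U_2)=0$.

As in the generalized area theorem [16], use

$$
H(X\mid Y)=H(X_j\mid Y)+H(X\mid X_j,Y_{\sim j}).
$$

The last term does not depend on the channel at position $j$. Differentiating one position at a time, and using (6), gives for $0<s<1$

$$
\frac{d}{ds}\Psi(U_s)=H(W\circledast Y_s)-H(Y_s)=C(W\boxplus Y_s)-C(W).
$$

For $1<s<2$, the derivative is $-H(W\circledast Y_s)$. Integration over $[0,2]$ proves the identity. ∎

The first integral in Lemma 6 equals $C(W)-R_C+\Psi(W)$, which is the accessible capacity of [11] for the check codes. Here it is the number of bits per coordinate that the mask can carry. The second integral is the number of syndrome bits required.

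**Theorem 3.** *Fix a CND as in Section II and a BMS channel $W$ with $C(W)>R_C$. Let $d=1$, and let $\mathcal B_n$ be any codes with $k/n\to1$ and $d_{\min}\ge2$. For all large $n$, there is a representation of $\mathcal B_n$, depending on $W$ and on the CND, for which belief propagation succeeds on $W$. The design rate tends to $R_C$.*

*Proof:* *Step 1: construction.* Put $V_i=Y_{(i-1)/L}$ for $1\le i\le2L$. The integrands in Lemma 6 are monotone, and the entropies below are continuous in $\varepsilon$. For large $L$ and then small $\varepsilon$, it follows that

$$
\sum_{i=1}^LC(W\boxplus V_i^\varepsilon)>\sum_{i=1}^LH(W\circledast V_{L+i}^\varepsilon). \tag{13}
$$

Partition $J$ into blocks $A_1,\dots,A_L$ of size $n/L+o(n)$. On $A_i$, take two codes from Fact 1:

- a code $\mathcal M_i$ for the channel $W\boxplus V_i^\varepsilon$, or the zero code if this channel has zero capacity;
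- a code $\mathcal S_i$ for the channel $W\circledast V_{L+i}^\varepsilon$.

Define

$$
\mathcal M=\bigoplus_i\mathcal M_i,\qquad \mathcal S=\{x\in\mathcal B_n:x_{A_i}\in\mathcal S_i\text{ for all }i\}.
$$

If the rates are close enough to the respective capacities, (13) shows that Lemma 2 applies for large $n$. Since $J$ is an information set, $\mathcal S$ has linear distance, as does $\mathcal M$. The resulting representations are spreading.

*Step 2: the first $2L$ iterations.* Let $X_{\ell,n}$ be the variable node output channel at iteration $\ell$, averaged over edges, with $X_{0,n}=U_0$. It will be shown by induction that

$$
X_{\ell,n}\gtrsim U_{\ell/L},\qquad 0\le\ell\le2L. \tag{14}
$$

Assume (14) for $\ell-1$. By Lemma 5c), the a priori channel at iteration $\ell$ satisfies $T(X_{\ell-1,n})\gtrsim V_\ell\succeq V_i$ for all $i\le\ell$. By Lemma 5b), for large $n$ it can be degraded to any $V_i^\varepsilon$ with $i\le\ell$.

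Fix a coordinate $j\in J$. Consider an auxiliary decoder that ignores the a priori message at $j$. The error estimates below are uniform in $j$, by Fact 1.

For each $i\le\min(\ell,L)$, the decoder degrades the a priori messages on $A_i$ to $V_i^\varepsilon$. It combines them with the channel observations of $u_{A_i}$ by the check node rule. For every fixed $(u,x)$, the resulting log-likelihood ratios are those of the memoryless channel $W\boxplus V_i^\varepsilon$ with input $z_{A_i}\in\mathcal M_i$, with at most one observation missing. Hence $z_{A_i}$ is decoded with error probability $o(1)$.

Changing the signs of the channel log-likelihood ratios according to $z_{A_i}$ turns them into observations of $x_{A_i}$ through $W$.

If $\ell>L$, the whole mask has been decoded, and it determines the coset $x_{A_i}+\mathcal S_i$ for every $i$. For $i\le\ell-L$, the decoder degrades the a priori messages on $A_i$ to $V_{L+i}^\varepsilon$. With the true mask, it observes $x_{A_i}$ through $W\circledast V_{L+i}^\varepsilon$, and so recovers $x_{A_i}$ within its coset with error probability $o(1)$. Using the decoded mask adds at most $o(1)$ to this probability.

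Now apply Lemma 5a) to each coordinate. For $\ell\le L$, a fraction $\ell/L-o(1)$ of the extrinsic channels is, uniformly, $\gtrsim W$. For $\ell>L$, a fraction $(\ell-L)/L-o(1)$ is $\gtrsim U_2$, and the remaining channels in $J$ are $\gtrsim W$. Only $o(n)$ coordinates lie outside $J$. Averaging the functions $F$ over the coordinates proves (14).

*Step 3: convergence.* By (14) and Lemma 5b), $Z(X_{2L,n})\to0$. Since $C(W)>0$, there is $\beta\in(0,1)$ with $Z(W)\le\beta$. Let $b_0$ and $\nu$ be given by Lemma 3. Take $n$ so large that

$$
\Gamma Z(X_{2L,n})\le b_0,\qquad \Gamma b_0^{-2}\nu^n\le\tfrac12 .
$$

By Lemma 3, each further iteration at least halves the Bhattacharyya parameter. Density evolution therefore converges to perfect messages, and each node recovers $x$, and hence $u$.

Finally, the design rate $1-(1-R_C)n/k$ tends to $R_C$. ∎

## VII. Conclusion

In this paper, the effect of the representation has been determined on the BEC for long asymptotically MDS variable codes and their repetitions. The attainable EXIT curves are constrained only by monotonicity, area and one hyperbola. The best threshold for a common representation tends to (1). For variable-regular GLDPC codes, one minus the area under the iterative-decoding EXIT curve is exactly the supremum of the thresholds reachable by invertible linear re-encoding of blocks. For variable codes of rate tending to 1 and minimum distance at least 2, the representation alone achieves capacity on each BMS channel.

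These results are asymptotic in the node length. The representations come from random coding and depend on the channel. Their MAP decoding reduces to Gaussian elimination on the BEC, but no efficient node decoder is claimed for other channels. The optimum for short nodes, for irregular repetition degrees, and for $d\ge2$ or $r<1$ on general BMS channels is not determined here.
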